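# One Square Root per Step Solves Every Polynomial Equation of Bounded Degree from All but Finitely Many Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cauchy's method takes one square root per step, and its variants often remove that root by a Taylor expansion. By a theorem of McMullen, no rational iteration without memory is generally convergent for complex polynomials of degree four or more. We show that one square root removes this obstruction. For each $d$ we construct an iteration without memory, using field operations and one principal square root per step, that converges to a root of every nonconstant complex polynomial of degree at most $d$ from all but finitely many starting points. No bound on the roots and no genericity is assumed. The order is at least four at every nonzero simple root. The square root serves only to choose between two rational maps, one of which is a rotation. The result is an existence theorem in exact arithmetic, with constants obtained by compactness.

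## 1. Introduction

We study iterative methods for the equation

$$f(z)=0, \tag{1.1}$$

where $f$ is a nonconstant complex polynomial of degree at most $d$. Newton's method sends $z$ to $w=z-f(z)/f'(z)$. Cauchy's method is

$$x_{n+1}=x_n-\frac{2}{1+\sqrt{1-2L_f(x_n)}}\,\frac{f(x_n)}{f'(x_n)},\qquad L_f=\frac{ff''}{f'^2}. \tag{1.2}$$

Liu and Li [1] replace $L_f$ by expressions free from the second derivative. They regard the square root as a cost and a source of failure, and remove it by truncating a series. One resulting method, formula (3.9) of [1], which they attribute to earlier work, is the fourth-order iteration

$$\Phi(z)=z-\Big(1+\frac K2+\frac{K^2}2\Big)\frac{f(z)}{f'(z)},\qquad K=\frac{2f(w)}{f(z)}. \tag{1.3}$$

We ask what is given up with the square root. Cauchy's method and its untruncated variants belong to the class

$$x_{n+1}=A(f,x_n)+B(f,x_n)\sqrt{C(f,x_n)}. \tag{1.4}$$

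Here $A,B,C$ are rational in $x_n$ and the coefficients of $f$, and the root is the principal one. At the finitely many points where the expression is indeterminate, the limiting value of one of its two branches is used. The truncated methods have $B=0$.

A method is *generally convergent* if it converges to a root for an open dense set of pairs $(f,x_0)$. Answering a question of Smale [2], McMullen [3] proved that generally convergent methods with $B=0$ exist for $d\le3$ and do not exist for $d\ge4$. Even towers of rational iterations fail for $d\ge6$ [4]. The Weierstrass and Ehrlich–Aberth methods, which iterate $d$ variables, are not generally convergent either [5, 6].

The known positive results use other resources. Shub and Smale [7] obtain general convergence by allowing complex conjugation. Kalantari's robust Newton method [8] uses conjugation and a maximum of moduli, and converges to a root almost everywhere when the nonroot critical points are simple. Hirano's method, analyzed by Murota [9], converges from every starting point, using radicals of all orders up to $d$ and several comparisons per step. Sumi [10] uses random step sizes. None of these has the form (1.4). For (1.2) itself, Kneisl [11] proves convergence on quadratics. We know of no earlier generally convergent method (1.4) on the full space of polynomials of any degree $d\ge4$.

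We construct, for every $d\ge2$, a method (1.4) that converges to a root of **every** nonconstant polynomial of degree at most $d$, from **all but finitely many** starting points (Theorem 2.6). Hence for $d\ge4$ the least number of square roots per step that permits general convergence is exactly one. The method is new, and we make no claim about the global convergence of (1.2).

A square root can decide one inequality. With extra memory, this would let us run a search through many trial steps, one at a time. The difficulty is that $x_n$ is the only memory. We therefore use a merit function invariant under a rotation of high order, and rotate the iterate whenever a trial fails. The value of $zf'(z)/f(z)$ changes under the rotation and determines which trial comes next.

Three ingredients are classical. The symmetrization is that of Dandelin and Graeffe, the descent principle is that of d'Alembert and Argand, and zeros of derivatives were used to handle clusters of roots by Renegar [12].

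Section 2 develops the method and proves its convergence. Section 3 gives variants and shows in what sense the result is sharp. Section 4 contains two examples.

## 2. Development of the Method and Convergence Analysis

Fix $d\ge2$ and put $p=d^2+1$. Constants depend only on $d$ unless stated otherwise. Vectors carry the maximum norm.

### 2.1. Descent for exponential sums

Let $\Lambda=\{-1,1,3,\dots,2d-1\}$, and let $\mathcal E$ be the set of nonzero linear combinations of the functions $e^{\lambda t}$, $\lambda\in\Lambda$. Since $0\notin\Lambda$, the set $\mathcal E$ is closed under differentiation. For $g\in\mathcal E$, the function $e(v)=g(\tau v)$ solves

$$\prod_{\lambda\in\Lambda}\Big(\frac{d}{dv}-\lambda\tau\Big)e=0. \tag{2.1}$$

A solution of (2.1) is determined by $\tau$ and its *jet* $(e(0),\dots,e^{(d)}(0))$. It depends continuously on them, locally uniformly in $v$. For $\tau=0$ the solutions are the polynomials of degree at most $d$. By uniqueness, the zeros of any $g\in\mathcal E$ have multiplicity at most $d$.

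Call $g\in\mathcal E$ *regular* if $g(0),\dots,g^{(d)}(0)$ are all nonzero. For regular $g$ define

$$W_g=\frac{g^p}{g'g''\cdots g^{(d)}},\qquad b_k=\frac{g^{(k+1)}(0)}{g^{(k)}(0)}\quad(0\le k\le d),\qquad \beta=\max_k|b_k|.$$

Write $\prod_\lambda(X-\lambda)=\sum c_kX^k$. Then $\sum c_kg^{(k)}(0)=0$, so $0<|c_0|\le\sum_{k\ge1}|c_k|\beta^k$. Hence $\beta\ge\beta_0$ for a constant $\beta_0>0$.

The denominator of $W_g$ makes the following estimate uniform in $g$.

**Lemma 2.1.** *There is $\delta\in(0,1/d)$ such that, for every regular $g$, the unit disc contains a closed disc of radius $\delta$ on which*

$$|W_g(v/\beta)|\le(1-\delta)|W_g(0)|.$$

*Proof.* Otherwise take a counterexample for each $\delta=1/\nu$, $\nu>d$. Suppressing $\nu$, put

$$e_k(v)=\frac{g^{(k)}(v/\beta)}{g^{(k)}(0)},\qquad U(v)=\frac{W_g(v/\beta)}{W_g(0)}=\frac{e_0^p}{e_1\cdots e_d}.$$

It suffices to find a fixed disc inside the unit disc on which $\limsup_\nu\sup|U|<1$ along a subsequence.

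Each $e_k$ solves (2.1) with $\tau=1/\beta\le1/\beta_0$. Its jet has norm $M_k\ge1$. Also $M_0=1$, because $e_0^{(l)}(0)=b_0\cdots b_{l-1}/\beta^l$. Pass to a subsequence along which $\tau\to\tau^*$, each $M_k$ has a limit in $[1,\infty]$, and each $e_k/M_k$ converges to a nonzero entire function.

If some $M_k\to\infty$, then $U\to0$ uniformly on any closed disc that avoids the zeros of these limits, and we are done.

Otherwise $e_k\to e_k^*$ with $e_k^*(0)=1$. Near $0$, the functions $U$ then converge to a holomorphic $U^*$ with $U^*(0)=1$. If $U^*$ is nonconstant, the open mapping theorem gives the required disc. It remains to exclude the identity

$$(e_0^*)^p=e_1^*\cdots e_d^*. \tag{2.2}$$

Suppose $\tau^*=0$. The $e_k^*$ are then polynomials of degree at most $d$. As $p>d^2$, (2.2) forces all of them to be constant. This contradicts $\max_k|e_k'(0)|=1$.

Suppose $\tau^*>0$. Then $e_0^*$ is a nonzero combination of the functions $e^{\lambda\tau^*v}$. Let $\lambda\tau^*\ne0$ be its largest exponent. The identity $e_0^{(k)}=e_0^{(k)}(0)\,e_k$ passes to the limit, where its left side is not identically zero. So every $e_k^*$ has the same largest exponent. Now (2.2) gives $p\lambda=d\lambda$, which is false. ∎

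Lemma 2.1 remains true when $\delta$ is decreased.

We next describe a set on which one fixed step gives descent. For regular $g$, let $y=y(g)$ be the vector with coordinates

$$y_*=\frac1{b_0},\qquad y_{k,l}=\frac{g^{(k+l)}(0)}{g^{(k)}(0)\,b_0^{\,l}}\qquad(0\le k\le d,\ 1\le l\le d).$$

In particular $y_{k,1}=b_k/b_0$. Let $\Sigma$ be the finite set of vectors of the following two types.

- **Type I:** $y_*=1/\lambda$ with $\lambda\in\Lambda$, and all $y_{k,l}=1$.
- **Type II:** $y_*=0$ and $y_{k,l}=m_k(m_k-1)\cdots(m_k-l+1)/m_0^{\,l}$, for integers $0\le m_k\le d$ with $m_0\ge1$.

The vectors of type I are the $y(e^{\lambda t})$. Those of type II arise at zeros. If $g(t_0)=0$, take $m_k$ to be the order of $g^{(k)}$ at $t_0$. Laurent expansion then shows that

$$y\big(g(t+\cdot)\big)\ \text{tends to a point of type II as } t\to t_0. \tag{2.3}$$

**Lemma 2.2.** *After decreasing $\delta$, there is $\eta>0$ with the following property. If $g$ is regular, $\operatorname{dist}(y(g),\Sigma)<\eta$ and $|v+\tfrac12|\le\delta$, then*

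$$|W_g(v/b_0)|\le(1-\delta)|W_g(0)|.$$

*Proof.* The function $g^{(k)}(v/b_0)/g^{(k)}(0)$ solves (2.1) with $\tau=y_*$ and jet $(1,y_{k,1},\dots,y_{k,d})$. This solution depends continuously on $y$. It equals $e^v$ at a point of type I and $(1+v/m_0)^{m_k}$ at a point of type II. Neither vanishes at $v=-\frac12$.

So $W_g(v/b_0)/W_g(0)$ is the value of a function of $(y,v)$ that is continuous near $\Sigma\times\{-\frac12\}$. On that finite set its values are

$$e^{-(p-d)/2}\qquad\text{and}\qquad\Big(1-\frac1{2m_0}\Big)^{pm_0-m_1-\dots-m_d}.$$

All of them lie in $(0,1)$, since $p>d^2$. ∎

**Lemma 2.3.** *There is $H>0$ such that every $g\in\mathcal E$ without zeros in the strip $|\operatorname{Re}t|\le H$ is regular and satisfies $\operatorname{dist}(y(g),\Sigma)<\eta$.*

*Proof.* Factor $e^tg(t)$ as a polynomial in $e^{2t}$. Up to a constant factor,

$$g(t)=e^{\lambda t}\prod_i\big(1-a_ie^{\pm2t}\big),$$

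with $\lambda\in\Lambda$, at most $d$ factors, and $|a_i|<e^{-2H}$. As $H\to\infty$, the coefficients of $g$ tend uniformly to those of $e^{\lambda t}$. That function is regular, and $y$ is continuous there. ∎

### 2.2. One formula for all trial steps

Choose a finite set $\mathcal V$ of nonzero numbers such that every point of the unit disc is within $\delta/2$ of $\mathcal V$. Let $\mathcal P$ be the finite set of polynomials

$$Z(y)=\prod_{\sigma\in\Sigma}\Big(\frac{y_{c(\sigma)}-\sigma_{c(\sigma)}}{\eta}\Big)^{d+1},$$

where $c$ runs over all ways of assigning a coordinate to each $\sigma\in\Sigma$. Every $Z$ vanishes to order at least $d+1$ at each point of $\Sigma$. If $\operatorname{dist}(y,\Sigma)\ge\eta$, then $\max_Z|Z(y)|\ge1$.

List the elements of $\mathcal P\times\{0,\dots,d\}\times\mathcal V$ as $(Z_i,k_i,v_i)$, $1\le i\le I$. For $\psi\in\mathbb C^I$ put

$$\theta=\frac{\varepsilon+\sum_i\psi_iZ_i(y)}{-2\varepsilon b_0+\sum_i\psi_iZ_i(y)\,b_{k_i}/v_i}. \tag{2.4}$$

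We say that $\psi$ *selects* $j\in\{1,\dots,I\}$ if it is within $\varepsilon^2$ of the $j$th unit vector. It *selects* $0$ if $\|\psi\|\le\varepsilon^2$.

**Lemma 2.4.** *There are $\varepsilon>0$ and $C_1$ with the following property. Every regular $g$ has an index $j\in\{0,\dots,I\}$, equal to $0$ when $\operatorname{dist}(y(g),\Sigma)<\eta$, such that whenever $\psi$ selects $j$, the denominator in (2.4) is nonzero, $|\theta|\le C_1$, and*

$$|W_g(\theta')|\le(1-\delta)|W_g(0)|\qquad\text{for }|\theta'-\theta|\le\varepsilon|\theta|.$$

*Proof.* The implied constants below do not depend on $\varepsilon$.

Suppose $\operatorname{dist}(y,\Sigma)<\eta$ and $\psi$ selects $0$. Then $1/b_0$, the ratios $b_k/b_0$ and the numbers $Z_i(y)$ are bounded. Hence

$$b_0\theta=\frac{\varepsilon+O(\varepsilon^2)}{-2\varepsilon+O(\varepsilon^2)}=-\frac12+O(\varepsilon).$$

So $\theta$ is bounded, and for small $\varepsilon$ Lemma 2.2 applies to $v=b_0\theta'$.

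Suppose $\operatorname{dist}(y,\Sigma)\ge\eta$. Choose $Z\in\mathcal P$ with $|Z(y)|$ maximal, so that $|Z(y)|\ge1$. Choose $k$ with $|b_k|=\beta$. By Lemma 2.1, with its disc rotated by $b_k/\beta$, there is $v\in\mathcal V$ such that

$$|W_g(v'/b_k)|\le(1-\delta)|W_g(0)|\qquad\text{for }|v'-v|\le\delta/2.$$

Let $j$ be the index of $(Z,k,v)$, and let $\psi$ select $j$. Divide the numerator of (2.4) by $Z(y)$ and the denominator by $Z(y)b_k$. This gives

$$b_k\theta=\frac{1+O(\varepsilon)}{1/v+O(\varepsilon)}=v+O(\varepsilon).$$

Since $|b_k|\ge\beta_0$, the number $\theta$ is bounded. For small $\varepsilon$ we may take $v'=b_k\theta'$. ∎

### 2.3. Selecting a trial by rotation

Let

$$\chi(z)=\frac{zf'(z)}{f(z)}=\sum_\alpha\frac{z}{z-\alpha},$$

where $\alpha$ runs over the zeros of $f$ with multiplicity. Put $r_j=d^2+4j$ for $0\le j\le I$, and

$$\psi_i(\chi)=\frac1{1+\big(\chi/(r_i+2)\big)^L}-\frac1{1+\big(\chi/(r_i-2)\big)^L}\qquad(1\le i\le I).$$

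These rational functions have only simple poles and vanish at infinity. Fix the integer $L$ so large that $\psi(\chi)=(\psi_i(\chi))_i$ satisfies

$$\psi(\chi)\text{ selects }0\ \text{ if }|\chi|\le r_0+1,\qquad \psi(\chi)\text{ selects }j\ge1\ \text{ if }\big||\chi|-r_j\big|\le1. \tag{2.5}$$

**Lemma 2.5.** *There is $\gamma\in(0,1/d)$ with the following property. Let $f$ be nonconstant of degree at most $d$, and let $\Gamma$ be a circle $|z|=r>0$. Let $\Gamma'$ consist of the points of $\Gamma$ at distance at least $\gamma r$ from every zero of $f$. Then $|\chi|\le r_0$ somewhere on $\Gamma'$. If some zero lies within $\gamma r$ of $\Gamma$, then $|\chi|$ takes every value of $[r_0,r_I]$ on $\Gamma'$.*

*Proof.* By scaling we may assume $r=1$. The $(d+1)$st roots of unity are at least $4/(d+1)$ apart. So one of them, $z_*$, is at distance at least $2/(d+1)\ge1/d$ from all zeros. Then $|\chi(z_*)|\le d^2=r_0$.

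Suppose the second assertion fails for a polynomial $f_\nu$ and $\gamma=1/\nu$, for every $\nu>d$. Follow $\Gamma$ counterclockwise from $z_*$ until the distance to the zeros first equals $1/\nu$. This arc lies in $\Gamma'$ and has length at least $1/d-1/\nu$. By the intermediate value theorem, $|\chi|\le r_I$ on it.

Pass to a subsequence along which the degree is constant, the arcs converge, and the zeros converge on the Riemann sphere. The limit arc has positive length and ends at a limit zero $\alpha^*\in\Gamma$. Away from the limit zeros, $\chi$ converges to $\chi^*=\sum z/(z-\alpha)$, summed over the finite limit zeros. So $|\chi^*|\le r_I$ on the limit arc, apart from finitely many points. But $\chi^*$ has a pole at $\alpha^*$, with residue a positive multiple of $\alpha^*$. This is a contradiction. ∎

### 2.4. The method

Let $N$ be a large integer, chosen after all the preceding constants, and let $\omega=e^{\pi i/N}$. Define

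$$E_0(z)=z^{-N}\prod_{m=0}^{2N-1}f(\omega^mz),\qquad E_{k+1}=\frac zN\,E_k',\qquad V=\frac{E_0^{\,p}}{E_1\cdots E_d}. \tag{2.6}$$

The product is a polynomial in $z^{2N}$ of the same degree as $f$. Hence, for $z\ne0$,

$$g_z(t)=E_0(ze^{t/N})\in\mathcal E,\qquad g_z^{(k)}(0)=E_k(z),\qquad g_{\omega z}=-g_z.$$

In particular $|V(\omega z)|=|V(z)|$. Call $z\neq0$ *regular* if $g_z$ is regular. In that case

$$W_{g_z}(t)=V(ze^{t/N}). \tag{2.7}$$

Let $b_k(z)$ and $y(z)$ be the quantities attached to $g_z$. Let $\theta(z)$ be (2.4) with $\psi=\psi(\chi(z))$. All of these are rational in $z$ and the coefficients of $f$.

Near the roots we use the method $\Phi$ of (1.3). We need three of its properties. Taylor's formula gives

$$\frac K2=\sum_{k=2}^d\frac{(-1)^k}{k!\,\chi^k}\,\frac{z^kf^{(k)}(z)}{f(z)}.$$

1. Since $f/f'=z/\chi$, the function $\Psi=\chi^{2d+1}\Phi/z$ is a fixed polynomial in the quantities $z^kf^{(k)}(z)/f(z)$, $1\le k\le d$.
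2. At a zero $\alpha$ of multiplicity $m$ we have $K/2\to\kappa=(1-1/m)^m<1/e$. So $\Phi(\alpha)=\alpha$ and $\Phi'(\alpha)=1-(1+\kappa+2\kappa^2)/m\in[0,1-1/d]$.
3. At a simple zero, $\Phi(z)-\alpha=O((z-\alpha)^4)$ [1, Theorem 2.1].

Set

$$R(z)=z\,\frac{\omega\,(1+\theta/N)+\theta\,\Psi/N^2}{1+\theta\,\chi^{2d+1}/N^2},\qquad S(z)=\frac{V(R(z))}{V(z)},\qquad q=1-\frac\delta2. \tag{2.8}$$

For a given $f$, we evaluate $V$, $R$ and $S$ as rational functions of $z$, with removable singularities removed. The method is

$$x_{n+1}=\begin{cases}R(x_n),&|S(x_n)|<q,\\ \omega x_n,&|S(x_n)|>q,\end{cases} \tag{2.9}$$

with either value allowed when $|S(x_n)|=q$.

To write this in the form (1.4), put $Q=(q-S)/(q+S)$. Then $\operatorname{Re}Q$ has the sign of $q-|S|$. The principal root $\sqrt{Q^2}$ equals $Q$ when $\operatorname{Re}Q>0$ and $-Q$ when $\operatorname{Re}Q<0$. So (2.9) is carried out by

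$$x_{n+1}=\frac{R(x_n)+\omega x_n}{2}+\frac{R(x_n)-\omega x_n}{2Q(x_n)}\sqrt{Q(x_n)^2}. \tag{2.10}$$

Where (2.10) is indeterminate, (2.9) prescribes the branch.

**Theorem 2.6.** *Let $d\ge2$, and let $N$ be sufficiently large in terms of $d$. Let $f$ be any nonconstant complex polynomial of degree at most $d$, and let $P_f$ be the set of poles of $V$ in $\mathbb C$. Then the method (2.9) is well defined and has the following properties.*

*(a) The set $P_f$ has at most $2Nd^2+1$ points. Each nonzero $x\in P_f$ satisfies $\big|\log|x/\alpha|\big|\le H/N$ for some nonzero root $\alpha$ of $f$.*

*(b) For every $x_0\in\mathbb C\setminus P_f$, the iterates converge to a root of $f$. Moreover $|V(x_{n+2N})|\le q|V(x_n)|$ for all $n$.*

*(c) Every nonzero root attracts a neighborhood of itself. At a nonzero simple root the order of convergence is at least four.*

*Proof.* **Step 1: zeros and poles of $V$.** At a nonzero zero of $E_0$, the order of $V$ is at least $p-d^2=1$, because each $E_k$ vanishes there to order at most $d$.

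All the $E_k$ contain the same powers of $z$. So $V$ has a pole at $\infty$. At the origin it has a pole if $f(0)\ne0$ and a zero if $f(0)=0$. The zero set of $V$ on the sphere is therefore

$$\mathcal Z=\{\omega^m\alpha:\ f(\alpha)=0,\ 0\le m<2N\},$$

and $V$ is finite and nonzero exactly at the regular points.

A nonzero pole of $V$ is a zero of one of the polynomials $z^NE_k$, $1\le k\le d$, each of degree at most $2Nd$. Such a point $x$ is not regular. By Lemma 2.3, $g_x$ then has a zero with $|\operatorname{Re}t|\le H$. This proves (a).

**Step 2: some rotation of each regular point is accepted.** Let $x$ be regular, and let $j$ be the index that Lemma 2.4 assigns to $g_x$. The same index serves for every $g_{\omega^mx}=\pm g_x$.

If $j\ne0$, Lemma 2.3 gives a root $\alpha$ with $\big|\log|\alpha/x|\big|\le H/N$. For large $N$, this root lies within $\gamma|x|$ of the circle $\Gamma=\{|z|=|x|\}$. In either case Lemma 2.5 provides a point of $\Gamma'$ at which $|\chi|\le r_0$ if $j=0$, and $|\chi|=r_j$ if $j\ne0$.

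Some $z=\omega^mx$ lies within arc length $\pi|x|/(2N)$ of that point. At points of $\Gamma$ whose distance from the roots is at least $\gamma|x|/2$, we have $|\chi'|\le6d/(\gamma^2|x|)$. So for large $N$, by (2.5),

$$\operatorname{dist}\big(z,f^{-1}(0)\big)\ge\frac{\gamma|z|}2\qquad\text{and}\qquad\psi(\chi(z))\text{ selects }j. \tag{2.11}$$

By (2.11), the quantities $z^kf^{(k)}(z)/f(z)$ are bounded independently of $f$ and $N$. Hence so are $\chi(z)$ and $\Psi(z)$. Also $|\theta(z)|\le C_1$. Thus (2.8) gives

$$R(z)=\omega z\Big(1+\frac\theta N+O\Big(\frac{|\theta|}{N^2}\Big)\Big)=\omega z\,e^{\theta'/N},\qquad \theta'=\theta\big(1+O(1/N)\big).$$

For large $N$ we have $|\theta'-\theta|\le\varepsilon|\theta|$. By (2.7) and Lemma 2.4,

$$|S(z)|\le1-\delta<q,\qquad \tfrac12|z|\le|R(z)|\le2|z|. \tag{2.12}$$

The conditions imposed on $N$ depend only on $d$. We now fix $N$.

This step also shows that $\psi(\chi)$ and the quotients defining $\theta$ and $R$ are well-defined rational functions for every $f$. Since (2.12) holds at points of arbitrarily large modulus, $R$ is nonconstant. So $S$ is well defined too.

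**Step 3: behavior at $\mathcal Z$.** In this step the implied constants may depend on $f$.

Let $\rho\in\mathcal Z$ with $\rho\ne0$. By (2.3), the rational map $y(z)$ is holomorphic at $\rho$, and $y(\rho)\in\Sigma$. Hence

$$Z_i(y(z))=O\big((z-\rho)^{d+1}\big).$$

The function $\chi$ is nonconstant, because $f$ has a nonzero root, and its degree is at most $d$. Since $\psi_i$ has only simple poles and is finite at infinity, $\psi_i(\chi(z))$ has at worst a pole of order $d$ at $\rho$. So every product $\psi_iZ_i$ tends to $0$ as $z\to\rho$. The ratios $b_k/b_0$ stay bounded, and (2.4) gives $b_0\theta\to-\frac12$. As $b_0=zE_0'/(NE_0)$ has a simple pole at $\rho$, we conclude that *$\theta$ has a simple zero at $\rho$.*

There are now three kinds of points in $\mathcal Z$.

*(i) Points $\rho$ with $f(\rho)\ne0$.* Here $\rho\neq0$, and $\chi$ and $\Psi$ are finite at $\rho$. So $R(\rho)=\omega\rho$. Both branches of (2.9) are continuous at $\rho$ and send it to $\omega\rho$.

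*(ii) Roots $\alpha\ne0$.* Here $X=\theta\chi^{2d+1}/N^2$ has a pole of order $2d$ at $\alpha$. By (2.8),

$$R(z)=\Phi(z)+\frac{\omega z(1+\theta/N)-\Phi(z)}{1+X}=\Phi(z)+O\big((z-\alpha)^{2d}\big). \tag{2.13}$$

So $R(\alpha)=\alpha$ and $|R'(\alpha)|\le1-1/d$. If $\mu\ge1$ is the order of $V$ at $\alpha$, then

$$|S(\alpha)|=|R'(\alpha)|^\mu\le1-1/d<q.$$

Thus (2.9) uses $R$ throughout a neighborhood of $\alpha$. Since $2d\ge4$, (2.13) and the properties of $\Phi$ prove (c).

*(iii) The origin, when $f(0)=0$.* By Lemma 2.3, every small $z\ne0$ is regular and has index $0$. It satisfies (2.11) itself, because $\chi(z)$ tends to the multiplicity of the root $0$, which is at most $r_0$. So (2.12) holds at $z$, and $R(0)=0$. Both branches are continuous at $0$ and fix it.

Define $F:\mathcal Z\to\mathcal Z$ by $F(\rho)=\rho$ if $f(\rho)=0$, and $F(\rho)=\omega\rho$ otherwise. We have shown that the iteration map agrees with $F$ on $\mathcal Z$ and is continuous at each point of $\mathcal Z$.

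**Step 4: convergence.** Let $x_0\notin P_f$. At a regular point, a rotation preserves $|V|$, and a step by $R$ multiplies $|V|$ by at most $q$. The set $\mathcal Z$ is mapped into itself. So the iterates never reach $P_f\cup\{\infty\}$, and $|V(x_n)|$ is nonincreasing.

By Step 2, a regular point cannot be followed by $2N$ consecutive rotations. Hence $|V(x_{n+2N})|\le q|V(x_n)|$. It follows that $V(x_n)\to0$, and so $\operatorname{dist}(x_n,\mathcal Z)\to0$.

Let $\rho_n$ be a point of the finite set $\mathcal Z$ nearest to $x_n$. By the continuity proved in Step 3, $\rho_{n+1}=F(\rho_n)$ for all large $n$. Every orbit of $F$ reaches a root of $f$ in fewer than $2N$ steps and stays there. So $\rho_n$ is eventually a fixed root $\alpha$, and $x_n\to\alpha$. ∎

## 3. Some Special Cases and Consequences

**(1°) The number of square roots.** Theorem 2.6 gives convergence whenever $x_0\neq0$ and $E_1(x_0)\cdots E_d(x_0)\ne0$. This is an open dense set of pairs $(f,x_0)$ of full measure. Together with McMullen's theorem [3], it gives the following.

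**Corollary 3.1.** *Consider iterations without memory built from complex constants, the coefficients of $f$, the current iterate, field operations and principal square roots. The least number of square roots per step in a generally convergent method for degree $d$ is $0$ for $d\le3$ and $1$ for $d\ge4$.*

**(2°) Invariance.** If $f(z)$ is replaced by $af(cz)$ with $ac\ne0$, then $R(z)$ and $S(z)$ become $R(cz)/c$ and $S(cz)$. So the method commutes with scalings. For polynomials of degree exactly $d$, we may place the origin at the centroid of the roots, which is rational in the coefficients. The resulting method commutes with all affine changes of variable. Theorem 2.6 holds for it with the centroid in the role of $0$.

**(3°) The exceptional set.** No method that commutes with scalings converges from every starting point. For $f=z^2-1$, the symmetry $z\mapsto-z$ confines the orbit of $0$ to $\{0,\infty\}$.

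Rational methods cannot achieve a finite exceptional set even for quadratics. Suppose $f$ has at least two distinct roots, and all its roots are attracting fixed points of a rational map. Their basins are disjoint nonempty open sets. They cannot cover the complement of a countable set, since that complement is connected.

**(4°) Higher order.** For any $s\ge2$ we may replace $\Phi$ by Schröder's method of the first kind of order $s$, obtained by truncating the Taylor series of $f^{-1}$. For this method, $\Phi/z$ is a polynomial in $1/\chi$ and the quantities $z^kf^{(k)}/f$. Its multiplier at a root of multiplicity $m$ is

$$\sum_{j=0}^{s-1}(-1)^j\binom{1/m}{j}=\prod_{j=1}^{s-1}\Big(1-\frac1{jm}\Big)\in\Big[0,1-\frac1d\Big].$$

Replace the exponent $2d+1$ in $\Psi$ and in (2.8) by an integer $J>s$ large enough to clear the powers of $1/\chi$. The error in (2.13) becomes $O((z-\alpha)^{J-1})$, and the rest of the proof is unchanged. So Theorem 2.6 holds with order $s$, and with $N$ depending on $d$ and $s$.

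**(5°) Derivatives.** The coefficients of $f$ are fixed linear combinations of $f(0),f(1),\dots,f(d)$. The method can therefore be run from these $d+1$ function values, without any derivative data.

## 4. Examples

We have not computed the constants of Section 2, and we report no numerical tests. The following statements are exact consequences of Theorem 2.6. Take $N\ge100H$, so that every nonzero exceptional point has modulus within a factor $e^{0.01}$ of the modulus of a root.

**Example 4.1.** Let $f=z^3-2z+2$ and $d\ge3$. Newton's method has the attracting cycle $0\mapsto1\mapsto0$, so it fails on neighborhoods of $0$ and $1$. The roots have moduli $1.063\ldots$ and $1.769\ldots$. Hence (2.9) converges to a root from every $x_0$ with $0<|x_0|\le1$, with order at least four.

**Example 4.2.** Let $f=(z^2+1)^m$ with $2\le 2m\le d$. Newton's method and (1.3) preserve the real line, so they fail from every real starting point. The method (2.9) converges to $i$ or $-i$ from every $x_0\ne0$, real or complex, with $|x_0|\notin[0.99,1.02]$.

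## 5. Conclusions

Truncating the square root in Cauchy's method can preserve the local order, but it leads to a class of iterations in which general convergence is impossible for $d\ge4$. The class that keeps one square root contains, for each $d$, a method that converges for every nonconstant polynomial of degree at most $d$ from all but finitely many starting points. Its order at nonzero simple roots can be made as large as desired.

The construction is not intended for practical computation. We leave open whether the size of the formula and the order $2N$ of the rotation can be made polynomial in $d$.

## References

[1] T. Liu and H. Li, "Some new variants of Cauchy's methods for solving nonlinear equations," *Journal of Applied Mathematics*, 2012.

[2] S. Smale, "On the efficiency of algorithms of analysis," *Bulletin of the American Mathematical Society*, vol. 13, pp. 87–121, 1985.

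[3] C. McMullen, "Families of rational maps and iterative root-finding algorithms," *Annals of Mathematics*, vol. 125, pp. 467–493, 1987.

[4] P. Doyle and C. McMullen, "Solving the quintic by iteration," *Acta Mathematica*, vol. 163, pp. 151–180, 1989.

[5] B. Reinke, D. Schleicher, and M. Stoll, "The Weierstrass–Durand–Kerner root finder is not generally convergent," *Mathematics of Computation*, vol. 92, pp. 839–866, 2023.

[6] T. Grabbel, N. Srkalovic, and D. Schleicher, "The Ehrlich–Aberth root finder is not generally convergent," arXiv:2611.02143, 2026.

[7] M. Shub and S. Smale, "On the existence of generally convergent algorithms," *Journal of Complexity*, vol. 2, pp. 2–11, 1986.

[8] B. Kalantari, "The robust Newton method for polynomials and its polynomiography," arXiv:2003.00372.

[9] K. Murota, "Global convergence of a modified Newton iteration for algebraic equations," *SIAM Journal on Numerical Analysis*, vol. 19, pp. 793–799, 1982.

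[10] H. Sumi, "Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods," *Communications in Mathematical Physics*, vol. 384, pp. 1513–1583, 2021.

[11] K. Kneisl, "Julia sets for the super-Newton method, Cauchy's method, and Halley's method," *Chaos*, vol. 11, pp. 359–370, 2001.

[12] J. Renegar, "On the worst-case arithmetic complexity of approximating zeros of polynomials," *Journal of Complexity*, vol. 3, pp. 90–113, 1987.
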